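# On Terminal Backup with Link Capacities: Exact and Budgeted Algorithms for Bounded Requirements

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the Terminal Backup problem, every terminal of an access network must be linked to some other terminal at minimum cost. We study the version that tolerates several failures: terminal $t$ needs $r(t)$ edge-disjoint paths to the other terminals, and each link can be built only a limited number of times. The best published guarantee for this version is a 4/3-approximation. We give a deterministic exact algorithm that runs in polynomial time whenever the requirements are bounded by a constant $k$. The number of terminals is unrestricted, and costs are given in binary. For fixed $k$ and concave revenues, we also give a polynomial-time approximation scheme for maximizing revenue under a strict budget. Both algorithms rest on a structure theorem for packings of paths and three-leaf trees: two packings that are the only optima of an objective differ in at most two endpoints or branchings. The complexity for unbounded requirements is not settled here.**

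## I. Introduction

### A. Motivation

Xu, Anshelevich and Chiang [1] showed that protecting a single-level access tree against one failure amounts to the *Terminal Backup* problem: find the cheapest subgraph in which every terminal is joined to another one. They solved it in polynomial time through Simplex Cover, building on [2]. Their taxonomy also contains two further goals, for which they gave no algorithm.

*1) Higher Connectivity:* A terminal with $r$ edge-disjoint backup paths survives the loss of its uplink together with any $r-1$ backup links.

*2) Revenue under a Budget:* The provider chooses the protection of each terminal and maximizes revenue with limited funds.

The reduction to Simplex Cover prices each pair or triple of terminals by shortest paths, independently of all others. For $r\ge2$ these paths may compete for one link. If any number of copies of a link can be bought, the competition disappears and the problem stays polynomial [3]. But copies laid in one trench fail together, so in survivable design a link should count only once. Whether this capacitated problem is tractable is asked in [3], [4] and [6]. We know of no published exact polynomial algorithm even for $r\le2$.

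We show that the capacitated problem is polynomial for every fixed bound $k$ on the requirements. Table I places this among the earlier results, with the new ones in bold.

TABLE I
Terminal Backup with Edge-Disjoint Paths

| Requirements | Link capacities | Minimize cost | Maximize concave revenue under a budget |
|---|---|---|---|
| At most 1 | Irrelevant | P [1], [2] | **PTAS** |
| At most a fixed $k$ | Arbitrary | **P** | **PTAS** |
| Arbitrary | None | P [3] | Not treated here |
| Arbitrary | Arbitrary | 4/3-approximation [4] | Not treated here |

### B. Overview and Organization

Let $n$ be the size of the network and $L$ the bit length of the input. The contributions are as follows.

- We reformulate capacitated backup as a packing problem for paths and three-leaf trees, called claws (Theorem 1).
- We prove that adjacent packings differ in at most two endpoints or claws (Theorem 2). This needs no bound on the requirements.
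- For requirements at most $k$, we find a minimum-cost backup network deterministically in time $n^{O(k)}\,\mathrm{poly}(L)$ (Theorem 3).
- For concave revenues that count at most $k$ paths per terminal, we obtain a $1-\varepsilon$ fraction of the optimal revenue, within the budget, in time $n^{O(k+1/\varepsilon)}\,\mathrm{poly}(L)$ (Theorem 4).

Sec. II reviews earlier work. Sec. III defines the problems, and Sec. IV states the structure theorem. The exact algorithm is in Sec. V and the budgeted one in Sec. VI. Sec. VII concludes. Theorems 1 and 2 are proved in the Appendix.

## II. Related Work

**Terminal Backup**

Bernáth, Kobayashi and Matsuoka [3] solve the uncapacitated problem with arbitrary requirements by splitting-off and simplex matching. Fukunaga [4] proves that the relaxation of the capacitated problem is half-integral, and rounds it within a factor 4/3. Hirai [5] and Hirai and Ikeda [6] give combinatorial algorithms for the edge- and node-connectivity relaxations. Our decomposition into paths and claws is in the spirit of the structural results of [3]. Its proof follows the contraction argument used for the Lovász–Cherkassky theorem [7].

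**Simplex Matching and General Factors**

The algorithms of [1], [2] change only two triples at a time. The same principle underlies the weighted general factor algorithms of Dudycz and Paluch [8], Kobayashi [9], Shao and Živný [10], and [11]. Theorem 2 is of this type. In those problems feasibility is decided by degrees. Here it also depends on which terminals lie at the far ends of the paths.

**Disjoint Paths**

We use the following result as a subroutine.

***Fact** 1 (Yamaguchi [12], with Iwata and Kobayashi [13]):* Take a graph with nonnegative edge lengths, a set of colored vertices and an integer $q$. In deterministic polynomial time one can find $q$ vertex-disjoint paths of minimum total length, each joining two colored vertices of different colors, or report that none exist.

Zhao and Xiao [14] find shortest disjoint paths for a fixed number of terminal pairs. In our problem the total number of paths is unbounded.

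**Budgeted Optimization**

Guessing the most valuable items and then taking two adjacent Lagrangian optima is a known method, used for matchings by Berger et al. [15]. We follow it in Sec. VI.

## III. Terminal Backup and Claw Packing Problems

Let $N$ be a loopless undirected multigraph with link set $E$, integer link costs $c\ge0$, and a set $T$ of at least two terminals. Each link can be built at most once. For $F\subseteq E$, let $\lambda_F(t)$ be the maximum number of edge-disjoint paths in $F$ from $t$ to $T\setminus\{t\}$.

In the *$k$-Backup* problem, we are given requirements $r(t)\le k$. We seek the cheapest $F$ with $\lambda_F(t)\ge r(t)$ for all $t$.

In the *Budgeted $k$-Backup* problem, we are given an integer budget $B\ge 0$ and integers $\rho_t(1)\ge\dots\ge\rho_t(k)\ge0$ for each terminal. We seek $F$ with $c(F)\le B$ that maximizes
$$\sum_{t\in T}\ \sum_{i\le\min(k,\lambda_F(t))}\rho_t(i).$$

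A link of capacity $u$ is modeled by $\min(u,k)$ parallel links, since further copies cannot change $\min(k,\lambda_F(t))$. We let $n$ count nodes and links, and assume $1\le k\le n$.

A *packing instance* is a graph of maximum degree three in which some vertices of degree one are *ports*. Table II gives the remaining definitions.

TABLE II
Definitions of Key Terms

| Term | Meaning |
|---|---|
| Token | A port with a color |
| Sink | A port with a set of colors that it refuses, possibly empty |
| Claw | A tree with exactly three leaves, which are tokens of three different colors. It has a *center* and three *legs*. A leg has the color of its token. |
| Packing | An edge set in which every component is a claw, a path between tokens of different colors, or a path between a token and a sink that does not refuse its color |
| Admissible weight | Real edge weights that are nonnegative on every edge not incident with a token |

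A packing need not cover all ports. Sinks appear only inside the algorithm and the proofs.

We turn $N$ into a packing instance $G$ without sinks. Terminal $t$ receives $k$ *paid* tokens and $\deg(t)$ *spare* tokens, all of color $t$. Call the links and token edges at a node its *openings*. Replace each node by the following gadget of cost zero:

- Each opening is continued by a path. This path has one vertex for each pair or triple of openings that contains the given opening.
- The two vertices belonging to a pair are joined by an edge.
- The three vertices belonging to a triple are joined to a new vertex.

The gadget has polynomial size and maximum degree three. It connects any disjoint pairs and triples of openings by vertex-disjoint trees.

***Theorem** 1:* (a) Every packing $Z$ of $G$ gives a set $F$ with $c(F)=c(Z)$ such that $\lambda_F(t)$ is at least the number of tokens of color $t$ covered by $Z$.

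(b) Given $F$, choose any $\lambda_F(t)$ tokens of each color $t$. Some packing of cost at most $c(F)$ covers exactly these tokens.

*Proof:* See Appendix A. ■

It therefore suffices to solve the *prize problem*: given integer prizes $\pi\ge0$ on the paid tokens, find a packing $Z$ that minimizes $c(Z)-\pi(Z)$. For $k$-Backup, give the prize $c(E)+1$ to $r(t)$ paid tokens of each color $t$. If the optimum misses one of these tokens, the instance is infeasible.

We break ties as follows. Number the edges of $G$ as $e_1,\dots,e_m$. Let $\tau$ equal $c$ on links, $-\pi$ on the edges of paid tokens, and $0$ elsewhere. Let $\sigma$ be $1$ on the edges of spare tokens and $0$ elsewhere. Put
$$w(e_i)=2^{m+1}\big((m+1)\tau(e_i)+\sigma(e_i)\big)+2^i. \tag{1}$$
Different edge sets have different weights, and edges not incident with tokens have positive weight. The lightest packing minimizes $\tau$, and subject to this it covers as few spare tokens as possible.

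***Lemma** 1:* Delete any set of tokens from $G$, and let $Z$ be the lightest packing. If a claw of $Z$ has a leg of color $t$, then $Z$ covers at most $k$ tokens of color $t$.

*Proof:* Otherwise $Z$ covers a spare token $s'$ of color $t$. Remove the leg, which uncovers a token $s$. If $s$ is spare, the packing has become lighter.

If $s$ is paid, reconnect the openings in the gadget of $t$ so that the tree ending at $s'$ ends at $s$ instead. Compared with $Z$, the value of $\tau$ has not increased and one fewer spare token is covered. Both cases contradict the choice of $Z$. ■

## IV. Adjacent Packings

The *marks* of a packing are:

- each token it covers;
- each sink it covers, paired with the color at the other end of its path;
- each claw, recorded by its center and by the color of the leg through each of the three central edges.

Let $d(X,Y)$ be the size of the symmetric difference of the mark sets of $X$ and $Y$. It obeys the triangle inequality. It is even, because a path has two marks and a claw has four.

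Two packings are *adjacent* if, for some admissible weight, they are the only two lightest packings.

***Lemma** 2:* Let $w$ be admissible and let $e$ be an edge. Suppose that $A$ is the unique lightest packing containing $e$, and that $A'$ is the unique lightest packing avoiding $e$. If $e$ is incident with a token, or if $w(A)\le w(A')$, then $A$ and $A'$ are adjacent.

*Proof:* Add $w(A')-w(A)$ to the weight of $e$. The resulting weight is admissible. ■

***Theorem** 2:* Adjacent packings $X$ and $Y$ satisfy $d(X,Y)\le2$.

*Proof:* See Appendix B. ■

In particular, when one token is added to an instance, at most one claw of the optimum appears or disappears. The others keep their centers and colors, although their legs may be rerouted extensively.

## V. Exact Algorithm for Bounded Requirements

We add the tokens one at a time and maintain the optimum. Sec. V-A finds a single unknown claw. Sec. V-B reduces each step to that case.

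### A. Packings with One Claw

Call a weighted packing instance *regular* if it has the following properties:

- Its weight is admissible, and its sinks refuse no color.
- Different packings have different weights.
- The edges between non-ports have positive weights with distinct subset sums.

In a regular instance, Fact 1 gives the lightest packing without claws. To apply it, give all sinks one new color and add the same large constant at every port. Then try every number $q$ of paths.

```
1: Candidates ← { lightest packing without claws };  Paths ← ∅
2: for each h ≤ k, each choice of h tokens and h non-port vertices,
       and each set of at most h+1 edges do
3:     delete these edges and all other ports
4:     by minimum-cost flow, find h edge-disjoint paths of least weight
           from the chosen tokens to the chosen vertices, in any pairing
5:     add these paths, if they exist, to Paths
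6: for each three members of Paths that form a claw K do
7:     add to Candidates the union of K and the lightest packing
           without claws that avoids the vertices of K
8: return the lightest candidate
```
**Algorithm 1:** One_Claw

Each chosen token edge is used exactly once in line 4, so the sign of its weight is irrelevant. The algorithm always returns a packing. Its running time is $n^{O(k)}\,\mathrm{poly}(L)$ on instances of size polynomial in $n$.

***Lemma** 3:* Let $Y$ be the lightest packing of a regular instance. Suppose that $Y$ has at most one claw, and that $Y$ covers at most $k$ tokens of each color occurring in this claw. Then Algorithm 1 returns $Y$.

*Proof:* We may assume that $Y$ has a claw, with center $v$. It suffices to show that each leg is added to Paths. Fix a leg and let $a$ be its color.

Every covered token of color $a$ starts a *strand*. This is the leg itself for the token of the claw, and the whole path for any other token. Direct each strand away from its token of color $a$. Call a vertex of $Y$ *foreign* if it lies on no strand.

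Define a digraph $D$ on the non-port vertices. An edge $e\notin Y$ gives two opposite arcs of weight $w(e)$. An edge $e$ of a strand gives one arc of weight $-w(e)$, directed against the strand. No arc enters $v$. We need two observations.

*(i) A directed cycle of $D$ without foreign vertices has nonnegative weight.* Augment the strands along the cycle and discard closed components. We get edge-disjoint paths from the same tokens to the same far ends. They are vertex-disjoint because degrees are at most three. Together with the rest of $Y$ they form a packing, whose weight is at most $w(Y)$ plus the weight of the cycle.

*(ii) A directed walk from $v$ that ends at its first foreign vertex $u$ has positive weight.* By (i) we may assume that the walk is a path. Augmenting along it replaces the far end $v$ by $u$. The claw loses its leg, so $u$ now lies on a path that has no token of color $a$.

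If that path joins two tokens, we have formed a new claw. If it ends in a sink, we discard its part between $u$ and the sink. In either case we get a packing different from $Y$. Its weight is at most $w(Y)$ plus the weight of the walk, which proves (ii).

Let $A$ be the set of vertices reachable from $v$ by a walk of $D$ all of whose prefixes have weight at most zero. By (ii), $A$ has no foreign vertex. If a strand meets $A$, let $y$ be its last vertex in $A$. All earlier non-port vertices of that strand are in $A$ too.

Let $H$ be the union of the initial parts of these strands, each up to its vertex $y$. It consists of $h\le k$ disjoint paths, one of which is our leg. Delete the two other edges at $v$, and on every other strand delete the edge that follows $y$. We have deleted at most $h+1$ edges, and no edge of $Y\setminus H$ meets $A$ any more.

We claim that line 4 returns $H$ for this choice. Otherwise the residual digraph of the flow $H$ has a negative cycle. Start the cycle at a vertex from which all its prefixes have weight at most zero. The first arc is then a reversed edge of $H$, so the starting vertex lies in $A$.

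Every residual arc leaving a vertex of $A$ is an arc of $D$. By induction along the cycle, the whole cycle lies in $D$ and inside $A$. This contradicts (i). Hence $H$ has minimum weight, and by regularity it is the only flow that does. ■

### B. Replacing Known Claws by Sinks

Let $G$ now contain the tokens added so far, the last one being $s$. Let $X$ be the known lightest packing of $G-s$, and let $Y$ be the lightest packing of $G$.

If $Y\ne X$, then $Y$ covers $s$, and $X,Y$ are adjacent by Lemma 2. By Theorem 2 they differ in $s$ and in one other mark. We guess the claw $K_0$ of $X$ whose mark is missing in $Y$, or guess that there is none.

Every other claw of $X$ receives a *core*. A core consists of three *segments*, one on each leg, each starting at the center and having at least one edge. The far end of a segment is its *tip*.

Form an instance $J$ as follows. Delete all core vertices except the tips. Attach to each tip a new sink that refuses no color. The new edge has weight zero, unless the tip is a token, in which case it keeps the weight of that token's edge.

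The instance $J$ is regular, because the edges of weight zero in a packing are determined by its other edges. The packing $X$ has an *image* $X'$ in $J$, obtained by ending its legs at the sinks. So does $Y$, if it contains the cores. Taking images subtracts the same constant from both weights.

A packing of $J$ is *liftable* if, for each core, at most one of its three sinks is uncovered and each covered sink receives the same color as in $X'$. Its *lift* is the packing of $G$ obtained by restoring the segments of the covered sinks. Lifting adds at most the constant just mentioned.

The sinks accept too much, so $X'$ need not be the lightest packing of $J-s$. Algorithm 2 grows the cores until it is.

```
1: best ← X
2: for each K0 among the claws of X, and for K0 = none, do
3:     give every other claw the core formed by its three central edges
4:     repeat
5:         build J and X'
6:         starting from X', add the other edges of J − s one at a time,
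               calling One_Claw each time, until it returns some W lighter than X'
7:         if such a W is found then
8:             choose a sink that is uncovered or has a new color in W,
                   and extend its segment by one edge along its leg
9:     until no such W is found
10:    if One_Claw(J) is liftable and its lift is lighter than best then
11:        best ← this lift
12: return best
```
**Algorithm 2:** Add_Token

***Lemma** 4:* If $X'$ is not the lightest packing of $J-s$, then line 6 finds a packing $W$. Its marks differ from those of $X'$ in exactly one of two ways: one sink receives a different color, or two sinks of one core are uncovered. The tips of these sinks are not tokens.

*Proof:* By the optimality of $X$, removing a leg or a component from $X$ increases its weight. The same is then true of $X'$, since only edges of positive weight were omitted from its legs. So $X'$ is the lightest packing among its own subsets.

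Consider the first subgraph in line 6 in which $X'$ is not lightest, and let $W$ be the lightest packing there. It contains the last edge added. By Lemma 2 and Theorem 2, $d(X',W)\le2$.

The packing $W$ is not liftable, since its lift would be lighter than $X$. A changed color at a sink accounts for two marks, and so do two uncovered sinks. Hence one of these is the only difference.

In particular $W$ has the same tokens and claw marks as $X'$. By Lemma 1 applied to $X$, and by Lemma 3, One_Claw returns $W$. Finally, a sink whose tip is a token cannot change its mark unless that token becomes uncovered. ■

The next lemma shows that growing the cores never excludes the unknown optimum.

***Lemma** 5:* Suppose that $Y\neq X$ and that $K_0$ is guessed correctly. Then $Y$ contains all cores throughout the loop.

*Proof:* This holds initially, because the claws concerned have the same marks in $X$ and $Y$. Suppose that it holds when line 8 extends a segment of a claw $K$. Let $a$ be the color of its leg, $x$ its tip, and $f$ the next edge of the leg in $X$. Assume that $f\notin Y$. Then the leg in $Y$ continues along the third edge $f'$ at $x$.

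Change the weights of $G$ in two ways. First adjust the edge of $s$ so that $X$ and $Y$ tie. Then give weight zero to all core edges not incident with tokens. As both packings contain these edges, they remain the only lightest ones. From now on $w$ denotes the new weight, for which $w(X)$ is the weight of $X'$ in $J$.

Also delete the edges that leave the core of $K$ at vertices other than tips. Neither $X$ nor $Y$ uses them.

For $e=ux\in\{f,f'\}$, define an instance $G^e$ as follows. Subdivide $e$ by a vertex $q$, and attach to $q$ a sink $z$ that refuses only the color $a$. The edge $uq$ has weight $w(e)$, and $qx$ and $qz$ have weight zero.

*Claim: for some $e\in\{f,f'\}$, a packing of $G^e$ that covers $z$ is lighter than $X$.*

Start from $W$ and restore all cores except that of $K$.

Suppose first that the sink at $x$ receives a color other than $a$. Its path reaches $x$ through some $e\in\{f,f'\}$. End that path at $z$ instead, and join the other two legs through the core.

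Suppose next that two sinks of $K$ are uncovered. The remaining sink is reached by a path $P$ from a token of some color $b\ne a$. We can extend $P$ through the core to $x$ at no cost. There are four possibilities.

- *The vertex $x$ is unused.* Extend $P$ through $x$ to $z$.
- *The vertex $x$ lies on $P$.* Cut $P$ where it enters $x$, and end it at $z$.
- *The vertex $x$ lies on another path.* The two end colors of that path differ, and $a\ne b$. So we can name its halves such that the first has a color other than $a$ and the second a color other than $b$. End the first half at $z$, and join the second to $P$.
- *The vertex $x$ lies on a leg of another claw.* If this leg does not have color $b$, join its token side to $P$ and discard the rest of it. This is a packing of $G$ lighter than $X$, which is impossible. So the leg has color $b$. End its token side at $z$, and let $P$ take over the rest of it.

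In each case the resulting weight is at most that of $W$. This proves the claim.

Fix this $e$. Perturb the weights of $G^e$ by small positive amounts, chosen generically subject to keeping $X$ and $Y$ tied. Two distinct packings can then tie only if their incidence vectors differ by plus or minus the difference of those of $X$ and $Y$. In that case one of them contains neither $uq$ nor $qx$, so it does not cover $z$.

Hence there is a unique lightest packing $Z$ covering $z$. By the claim, $w(Z)<w(X)$, also in the unperturbed weights.

Raise the weight of $qz$ until $X$, $Y$ and $Z$ are the only three lightest packings. They cover three different subsets of $\{s,z\}$. Small changes to the weights at $s$ and $z$ therefore make any two of them the only lightest packings. By Theorem 2, $d(X,Z)\le2$ and $d(Y,Z)\le2$.

The mark of $z$ belongs to $Z$ alone. If $Z$ also lacked the mark of $K$, these two marks would be the entire difference from both $X$ and $Y$. This is impossible, since $X$ and $Y$ differ in $s$. So $Z$ has the mark of $K$.

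The leg of color $a$ in $Z$ runs along its segment to $x$. It continues along the edge of $\{f,f'\}$ other than $e$, because $q$ lies on the path ending at $z$. That path starts at a token of a color other than $a$.

Replace $qz$ by $qx$ and delete the segment. This joins the two tokens and leaves the other two legs of $K$ as a path. We obtain a packing of $G$ of weight $w(Z)<w(X)$, a contradiction. ■

### C. Correctness and Running Time

***Theorem** 3:* The prize problem, and hence $k$-Backup, can be solved deterministically in time $n^{O(k)}\,\mathrm{poly}(L)$.

*Proof:* Start with no tokens and the empty packing, and call Algorithm 2 once for each token. Each repetition of the inner loop, except the last, enlarges a core. So One_Claw is called polynomially many times.

All candidates are packings of $G$, and $X$ is one of them. It remains to show that $Y$ is a candidate when $Y\ne X$. Consider the correct guess of $K_0$.

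At the end of the loop, $X'$ is the lightest packing of $J-s$ by Lemma 4. By Lemma 5, $Y$ has an image $Y'$ in $J$, and $Y'$ is lighter than $X'$. Thus the lightest packing $Y^*$ of $J$ covers $s$ and is adjacent to $X'$.

By Theorem 2, $Y^*$ differs from $X'$ in only one mark besides $s$, so it is liftable. Its lift is no heavier than $Y$, and therefore equals $Y$. It follows that $Y^*$ is no lighter than $Y'$, so $Y^*=Y'$.

The packing $Y'$ has at most one claw, namely a claw of $Y$ whose mark is not in $X$. By Lemma 1 applied to $Y$, and by Lemma 3, line 10 finds $Y'$. ■

## VI. Maximizing Revenue with a Limited Budget

***Theorem** 4:* For every $0<\varepsilon<1$, Budgeted $k$-Backup has a deterministic $(1-\varepsilon)$-approximation algorithm that never exceeds the budget and runs in time $n^{O(k+1/\varepsilon)}\,\mathrm{poly}(L)$.

*Proof:* Give the paid tokens of color $t$ the rewards $\rho_t(1),\dots,\rho_t(k)$. These are nonincreasing, so by Theorem 1 the problem is to find a packing of cost at most $B$ with maximum reward. Let $Z^*$ be an optimal packing, and assume that its reward is positive.

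Put $h=\lceil2/\varepsilon\rceil$. Guess the set $S$ of the $h$ most rewarding paid tokens of $Z^*$. If $Z^*$ has fewer paid tokens, guess them all; a cheapest packing covering them is then optimal and is found by Theorem 3.

Let $\rho_0$ be the least reward in $S$, so that $h\rho_0\le\rho(Z^*)$. Set to zero all rewards outside $S$ that exceed $\rho_0$. This does not change $\rho(Z^*)$. Let $R$ be the sum of the remaining rewards.

For a multiplier $\mu\in[0,c(E)+1]$ that is a multiple of $1/R$, solve the prize problem with prizes $\mu\rho$. Add a fixed large prize on $S$, so that $S$ is always covered. Scale costs and prizes by $R$ to make them integral.

At $\mu=0$ the solution costs at most $B$. At $\mu=c(E)+1$ it has maximum reward among packings covering $S$, so we are done if it also costs at most $B$. Otherwise binary search finds consecutive multipliers $\mu$ and $\mu'=\mu+1/R$ whose solutions cost at most $B$ and more than $B$, respectively.

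Change the multiplier from $\mu$ to $\mu'$ for one token at a time, solving the prize problem each time. At some step the solution changes from a packing $X$ with $c(X)\le B$ to a packing $Y$ with $c(Y)\ge B+1$.

Only one weight in (1) changed at this step, so $X$ and $Y$ are adjacent by Lemma 2. By Theorem 2, $Y$ covers at most two tokens that $X$ does not. Neither of them is in $S$, so $\rho(X)\ge\rho(Y)-2\rho_0$.

The packing $Y$ is optimal for multipliers that all lie between $\mu$ and $\mu'$. Therefore
$$c(Y)-\mu'\rho(Y)\ \le\ c(Z^*)-\mu\rho(Z^*)\ \le\ B+1-\mu'\rho(Z^*).$$
Since $c(Y)\ge B+1$, this gives $\rho(Y)\ge\rho(Z^*)$. Hence $\rho(X)\ge(1-2/h)\rho(Z^*)\ge(1-\varepsilon)\rho(Z^*)$. We return the best packing within the budget over all guesses. ■

## VII. Conclusion

For every fixed bound on the number of edge-disjoint backup paths per terminal, link capacities do not make Terminal Backup intractable. Minimum cost can be found exactly, and concave revenue under a budget can be approximated to any fixed accuracy.

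This falls short of the full question in [3], [4], [6], since the exponent grows with $k$ and node-disjoint paths are not treated. The bound $k$ affects the exponent only through Algorithm 1, which guesses where the competing paths of one terminal leave the neighborhood of a leg. A polynomial method for finding an optimum with a single claw would therefore give an exact algorithm for arbitrary requirements on explicitly given multigraphs.

## Appendix

### A. Proof of Theorem 1

*Proof:* (a) Let $F$ be the set of links in $Z$. Each covered token of color $t$ lies in its own component of $Z$, which also contains a token of another color. Contracting the gadgets gives edge-disjoint walks from $t$ to other terminals.

(b) A *connector* is either a trail between two different terminals, or three edge-disjoint trails from a nonterminal to three different terminals. These trails have no terminals in their interiors. We show that every multigraph has edge-disjoint connectors of which exactly $\lambda(t)$ end at $t$, for each terminal $t$. Routing the connectors of $F$ through the gadgets then proves (b).

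We use induction on the number of nodes and edges. A *$t$-set* is a node set whose only terminal is $t$. Let $\delta(U)$ count the edges leaving $U$. By Menger's theorem, $\lambda(t)$ is the minimum of $\delta$ over all $t$-sets.

Suppose that some minimum $t$-set $U$ is larger than $\{t\}$. Let $U'$ be a minimum $t'$-set with $t'\ne t$. The inequality
$$\delta(U)+\delta(U')\ge\delta(U\setminus U')+\delta(U'\setminus U)$$
shows that $U'\setminus U$ is also a minimum $t'$-set. So contracting $U$ into $t$ preserves every value of $\lambda$.

Apply induction to the contracted graph. Its connectors use each edge leaving $U$ as an end at $t$. By Menger's theorem these ends extend to $t$ along edge-disjoint paths inside $U$.

We may now assume that $\{t\}$ is the only minimum $t$-set, for every $t$. An edge between two nonterminals then lies in no minimum cut, so we delete it and apply induction.

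Finally, suppose that there is no such edge. Each edge between two terminals is a connector. At a nonterminal $v$, the inequality $\delta(\{t,v\})\ge\delta(\{t\})$ shows that at most half of the edges go to any one terminal $t$.

If the degree of $v$ is odd, form a connector from one edge to each of its three most frequent neighbors. This preserves the half condition. The remaining edges can be paired so that the two edges of each pair go to different terminals. ■

### B. Proof of Theorem 2

*Proof:* Take a counterexample $G$ with as few edges as possible. Let $X$ and $Y$ be the only lightest packings for an admissible weight $w$, with $d(X,Y)\ge4$. By minimality, every edge is in $X\cup Y$. We use two observations.

*Tie-breaking.* In any family of packings, choose a lightest member $Z$ that is minimal under inclusion. Adding a small positive amount to all edges outside $Z$ makes $Z$ the unique lightest member. It also preserves admissibility and all strict inequalities.

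*Exchange.* Suppose that packings $Z_1,Z_2$ together use each edge at most as often as $X,Y$ do, and use each token edge exactly as often. Then $w(Z_1)+w(Z_2)\le w(X)+w(Y)$, so each of $Z_1,Z_2$ equals $X$ or $Y$.

**Step 1: Neither packing contains the other.** Suppose that $X\subset Y$. Then $Y\setminus X$ consists of whole components of $Y$ and of single legs that complete paths of $X$ to claws. Let $C$ be one of these pieces. Exchange, applied to $X\cup C$ and $Y\setminus C$, gives $Y=X\cup C$.

If $C$ is a leg or a path, then $d(X,Y)=2$. If $C$ is a claw, then $w(C)=0$, and the three leaf-to-leaf paths of $C$ have total weight $2w(C)=0$. Adding the lightest of them to $X$ gives a third lightest packing. Both cases are contradictions.

**Step 2: $d(X,Y)=4$.** Choose $e\in X\setminus Y$ and $e'\in Y\setminus X$. Let $Z$ be a lightest packing avoiding both edges, made unique by tie-breaking. It is heavier than $X$ and $Y$.

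By Lemma 2, $X$ and $Z$ are adjacent in $G-e'$, and $Y$ and $Z$ are adjacent in $G-e$. By minimality both distances are at most two, so $d(X,Y)\le4$.

**Step 3: Shared ports.** Call a port *shared* if both packings cover it. We show that each shared port is a token next to a center of $X$ or $Y$, and that no center is next to two shared ports. Let $s$ be a shared port, with neighbor $p$.

If $p$ is a port, delete the edge $sp$. If $p$ has degree two, let $p$ replace $s$ as the port, and add $w(sp)$ to its other edge. Either operation gives a smaller counterexample.

Suppose that $p$ has degree three and is a center of neither packing. Then $X$ and $Y$ continue from $p$ along different edges $f_X$ and $f_Y$. Delete $s$ and $p$, end these two edges at separate copies $s_X,s_Y$ of $s$, and add $w(sp)$ to both edges. Call the new instance $G'$, and its distance $d'$.

The instance $G'$ has fewer edges than $G$. Its packings that cover at most one of the two copies correspond to distinct packings of $G$ of the same weight.

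- *Suppose that $s$ is a token.* Then $d'(X,Y)=6$. Let $Z$ be a lightest packing covering neither copy, made unique by tie-breaking. By Lemma 2, it is adjacent to $X$ in $G'-f_Y$ and to $Y$ in $G'-f_X$. Thus $d'(X,Y)\le4$, a contradiction.

- *Suppose that $s$ is a sink.* Then $d'(X,Y)$ is 6 if $s$ receives the same color in $X$ and $Y$, and 4 otherwise. Some packing covering both copies is lighter than $X$. For if not, a small increase on $f_X$ and $f_Y$ would make $X$ and $Y$ adjacent in $G'$, contrary to minimality.

  Let $Z$ be a lightest such packing, made unique by tie-breaking. Lemma 2, applied to $f_Y$ and to $f_X$, makes $Z$ adjacent to both $X$ and $Y$. Hence $d'(X,Y)=4$, and equality holds in the triangle inequality through $Z$. So every mark of $Z$ is a mark of $X$ or of $Y$.

  The paths of $Z$ ending at $s_X$ and $s_Y$ therefore have different colors. Joining them at $p$ gives a packing of $G$ lighter than $X$, a contradiction.

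So $p$ is a center of $X$ or $Y$, and $s$ is a token. Suppose that $p$ is next to a second shared token $s'$. Delete $s$ and $s'$, and make $p$ a sink that refuses their two colors.

The packings of the new instance correspond to the packings of $G$ that cover both $s$ and $s'$, with weights shifted by a constant. A claw mark at $p$ becomes a sink mark, so the distance is unchanged. This is again a smaller counterexample.

**Step 4: Each packing is a single tree.** Call a leaf of a claw *anchored* if it is shared and is next to the center of that claw. Call all other leaves of components of $X$ or $Y$ *free*, counting them separately in the two packings. By Step 3, every component has at least two free leaves.

Charge each free leaf that is not shared to its own mark. A free leaf that is shared is anchored in the other packing, at a vertex that is a center only in that packing. Charge it to the mark of that claw.

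Different free leaves are charged to different marks of the symmetric difference. So there are at most four free leaves. Both packings are nonempty by Step 1. Hence each is either a single path or a single claw with one anchored leaf.

**Step 5: The four remaining cases.** In each case we contradict Exchange.

*Case 1: Both are paths.* No port is shared. Let $X$ have ends $t_1,t_2$ and let $Y$ have ends $t_3,t_4$, where $t_1$ and $t_3$ are tokens. If the paths are disjoint, use $X\cup Y$ and the empty packing.

Otherwise cut both paths at a common vertex. We may re-pair the four halves and shorten the resulting walks to paths.

- If all four ends are tokens, one of the two new pairings has different colors in both pairs. Use its two paths.
- Suppose that exactly one end, say $t_4$, is a sink. If $t_1,t_2,t_3$ have three different colors, use a claw on them inside $X\cup Y$, together with the empty packing. Otherwise $t_3$ has the color of, say, $t_1$. Use the paths $t_1t_4$ and $t_3t_2$.
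- Suppose that $t_2$ and $t_4$ are both sinks. If $t_1$ and $t_3$ have different colors, use a path between them and the empty packing. Otherwise use the paths $t_1t_4$ and $t_3t_2$.

*Case 2: One is a claw and the other a path.* Say that $X$ is the claw, with anchored leaf $s$ and other leaves $t_1,t_2$. Then $Y$ runs from $s$ to a port $t_3$ that is not shared, and it passes through the center of $X$.

If $t_3$ is a sink, use the two paths of $X$ from $s$ to $t_1$ and from $s$ to $t_2$. If $t_3$ is a token, we may assume that its color differs from that of $t_2$. Use $X$ without the leg of $t_2$, together with a claw on $s,t_2,t_3$ inside the union of $Y$ and that leg.

*Case 3: Both are claws, with the same anchored leaf $s$.* They have the same center, and their four other leaves are distinct. Pair the two free legs of $X$ with the two free legs of $Y$ so that both pairs have different colors. Each pair, together with the edge of $s$, contains a claw. Neither of these claws is $X$ or $Y$.

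*Case 4: Both are claws, with different anchored leaves.* Let $s$ be anchored at the center $p$ of $X$, and let $s'$ be anchored at the center $p'\ne p$ of $Y$. The claw $X$ consists of a path $P$ from $s$ to $s'$ and a leg $Q$ from a token $t$ to $p$. Likewise, $Y$ consists of a path $P'$ from $s$ to $s'$ and a leg $Q'$ from a token $t'\ne t$ to $p'$. Both $P$ and $P'$ contain the edges $sp$ and $s'p'$.

If $Q$ and $Q'$ are vertex-disjoint, use $P$ as one packing, and the two paths $Q+sp$ and $Q'+s'p'$ as the other.

Otherwise let $u$ be a common vertex of $Q$ and $Q'$. Walk from $t$ along $Q$ to $u$, and then along $Q'$ to $p'$. Stop at the first vertex on $P'$, shorten the walk to a path, and add it to $P'$. This gives a claw $Z_1$. Symmetrically, form a claw $Z_2$ from $P$ and the walk from $t'$ through $u$ to $p$.

Since $Z_1$ covers $t$, Exchange forces $Z_1=X$, and so $P'=P$. But then $Q$ meets $P$ only in $p$, and $Q'$ meets $P$ only in $p'$. Hence $u\notin P$, and the center of $Z_1$ is $p'$. This contradicts $Z_1=X$. ■
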